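# A short proof of corrected convergence rates for local-linear functional principal component analysis under a unified weighing scheme

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yan, Pu, Zhou and Xun (2019) stated almost sure rates for the eigenvalues and eigenfunctions of a local-linear covariance estimator with general weights and arbitrary numbers of observations per curve. We give a short, self-contained proof of a corrected form of their theorem. It covers any fixed positive eigenvalue, with deterministic weights and bandwidths, under their smoothness and moment assumptions. One concentration lemma supplies every stochastic bound, and no perturbation series is used. Three examples show that the published statement fails for general weights. The correction changes one term in each rate and brings the largest subject weight into the bandwidth conditions. It returns the published rates for equal weight per subject and, under the published balance conditions, for equal weight per observation.

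## 1. Introduction

Suppose that $n$ independent curves are recorded with error, the $i$th at $m_i$ random times. The $m_i$ may be bounded, may grow with $n$, or may differ widely between subjects. In all these cases the mean and covariance can be estimated by pooling the observations in a local-linear smoother (Fan & Gijbels, 1996).

Pooling requires a choice of weights. Yao, Müller, and Wang (2005) weight observations equally (the OBS scheme), and Li and Hsing (2010) weight subjects equally (the SUBJ scheme). Zhang and Wang (2016) studied mean and covariance estimation with general weights.

Functional principal component analysis (FPCA) uses the eigenvalues and eigenfunctions of the estimated covariance. Hall, Müller, and Wang (2006) found that these can converge faster than the covariance estimator itself. Li and Hsing (2010, Theorem 3.6) obtained almost sure rates of this kind for SUBJ, and Yan, Pu, Zhou, and Xun (2019, Theorem 3.1) stated them for general weights. The latter argument imports two uniform convergence theorems of Zhang and Wang, an adaptation of one of their lemmas, a lemma of Li and Hsing, and the spectral expansions of Hall and Hosseini-Nasab (2006) and Hall et al. (2006).

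Later work has had other aims. Zhou, Wei, and Yao (2022) let the index of the eigenfunction grow. Guo, Li, Qiao, and Wang (2025) prove concentration inequalities for the smoothers with sub-Gaussian data. Holzmann and Wilk (2026), and Im and Jeon (2026) for general weights on manifolds, bound the eigenfunction error by the covariance error. That transfer is short, but in the present model it loses the faster rates.

Here we obtain the faster rates from textbook inequalities alone. The mean, the covariance, their design matrices and their integrals against eigenfunctions all reduce to one kind of sum, localised in $d=0$, $1$ or $2$ coordinates. Its variance is controlled by a single binomial count, so one lemma treats every case.

The theorem of Yan et al. cannot be proved as printed, because it is false for some of the weights it allows. We prove a corrected version for general weights and a fixed positive eigenvalue, and deduce their OBS and SUBJ corollaries with unchanged rates.

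Several ingredients are borrowed. The plan of linearising the smoother and integrating it against eigenfunctions is due to Hall et al. (2006) and Li and Hsing (2010). Combining a grid, truncation and Bernstein's inequality follows Härdle, Janssen, and Serfling (1988), Li and Hsing (2010) and Zhang and Wang (2016), and taking suprema over grid cells is the usual bracketing device. Equivalent kernels are standard (Fan & Gijbels, 1996), as is projecting an eigenvalue equation (Kato, 1966). Using that equation to pass from the $L^2$ norm to the supremum norm appears in Li and Hsing (2010) and Holzmann and Wilk (2026). Our contribution is the reduction to one lemma, together with the correction.

Section 2 defines the estimators, Section 3 states the rates, and Section 4 gives the counterexamples. Section 5 compares the proof with earlier ones. The conditions and all proofs are in the Appendix.

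## 2. Model and methodology

Let $X$ be a measurable process on $[0,1]$ with mean $\mu$, covariance $\gamma$ and second moment $G(s,t)=E\{X(s)X(t)\}$. The data are
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i .$$
The $X_i$ are copies of $X$, the $T_{ij}$ have density $f$, and the $\varepsilon_{ij}$ are copies of a centred error $\varepsilon$. These variables are defined for all $i,j\ge1$ and are mutually independent. The counts $m_i\ge 1$, the weights and the bandwidths are deterministic and may depend on $n$. We write $(m)_k=m(m-1)\cdots(m-k+1)$, with $(m)_0=1$.

### 2.1. Local-linear smoother

We describe the two smoothers together, using $k=1$ for $g_1=\mu$ and $k=2$ for $g_2=G$. Their bandwidths are $h_k$, and their nonnegative weights are $w_{1i}=\omega_i$ and $w_{2i}=\nu_i$. The total weight of subject $i$ is
$$p_{ki}=(m_i)_k\,w_{ki},\qquad\text{normalised by}\quad \sum_{i=1}^n p_{ki}=1 .$$
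Under OBS, $w_{ki}$ does not depend on $i$. Under SUBJ, all $m_i\ge2$ and $p_{ki}=1/n$.

Let $J=(j_1,\dots,j_k)$ run over the ordered $k$-tuples of distinct indices in $\{1,\dots,m_i\}$. Put $T_{iJ}=(T_{ij_1},\dots,T_{ij_k})$ and $Y_{iJ}=\prod_l Y_{ij_l}$. For a kernel $K$ and $t,x\in[0,1]^k$, set
$$\kappa_t(x)=\prod_{l=1}^k \frac1{h_k}K\Big(\frac{x_l-t_l}{h_k}\Big),\qquad z_t(x)=\begin{pmatrix}1\\ (x-t)/h_k\end{pmatrix}.$$
Write $[\theta]_0$ for the first coordinate of $\theta\in\mathbb R^{k+1}$. The estimator is $\widehat g_k(t)=[\widehat\theta\,]_0$, where $\widehat\theta$ minimises
$$\sum_i w_{ki}\sum_J\kappa_t(T_{iJ})\{Y_{iJ}-\theta^\top z_t(T_{iJ})\}^2 .$$
With $\widehat\mu=\widehat g_1$ and $\widehat G=\widehat g_2$, the covariance estimator is the symmetric function
$$\widehat\gamma(s,t)=\widehat G(s,t)-\widehat\mu(s)\widehat\mu(t). \tag{1}$$
These are the estimators of Yan et al. (2019).

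### 2.2. Functional principal component analysis

Let $\Gamma$ and $\widehat\Gamma$ be the integral operators on $L^2[0,1]$ with kernels $\gamma$ and $\widehat\gamma$. Their $j$th largest positive eigenvalues, counted with multiplicity, are $\lambda_j$ and $\widehat\lambda_j$; the value is zero if there are fewer than $j$. Let $\widehat\phi_j$ be a unit eigenfunction for $\widehat\lambda_j$.

We take $\phi_j$ to be the unit eigenfunction for $\lambda_j$ that is nearest to $\widehat\phi_j$ in $L^2$. For a simple eigenvalue this is the usual choice of sign. The convention also allows repeated eigenvalues.

## 3. Main results about convergence rates

Put $H=h_1^2+h_2^2$ and $B_k=n\max_i p_{ki}$. All our stochastic rates belong to one family:
$$r_{kd}=\Big\{\log n\sum_{i=1}^n p_{ki}^2\Big(1+\frac1{m_ih_k}\Big)^d\Big\}^{1/2},\qquad 0\le d\le k. \tag{2}$$

For comparison, Yan et al. (2019, Theorem 3.1) assert that, almost surely,
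$$\widehat\lambda_j-\lambda_j=O\big((\log n/n)^{1/2}+H+a(h_1)^2+b^2\big), \tag{3}$$
$$\sup_t|\widehat\phi_j(t)-\phi_j(t)|=O\big(H+a(h_1)+a(h_2)+b^2\big), \tag{4}$$
where
$$a(h)^2=\log n\sum_i\omega_i^2\Big\{\frac{m_i}{h}+(m_i)_2\Big\},\qquad b^2=\log n\sum_i\nu_i^2\Big\{\frac{(m_i)_2}{h_2^2}+\frac{(m_i)_3}{h_2}+(m_i)_4\Big\}.$$
For bandwidths at most $1$, comparing the $i$th terms gives
$$a(h)^2\asymp\log n\sum_ip_{1i}^2\Big(1+\frac1{m_ih}\Big),\qquad a(h_1)\asymp r_{11},\qquad b\asymp r_{22}. \tag{5}$$

**Theorem 3.1.** *Assume conditions (A)–(D) of Appendix A.1, and fix $j$ with $\lambda_j>0$.*

*(a) The eigenvalue satisfies*
$$\widehat\lambda_j-\lambda_j=O\big(H+r_{10}+r_{20}+r_{11}^2+r_{22}^2\big)\quad a.s.$$

*(b) The eigenfunction satisfies*
$$\sup_{t\in[0,1]}|\widehat\phi_j(t)-\phi_j(t)|=O\big(H+r_{11}+r_{21}+r_{22}^2\big)\quad a.s.$$

*(c) In particular, (3) holds if $\sum_i(p_{1i}^2+p_{2i}^2)=O(1/n)$, as is the case when $B_1$ and $B_2$ are bounded. The bound (4) holds if $r_{21}=O(a(h_2))$, as is the case when $p_{2i}\le Cp_{1i}$ for all $i$ and $n$.*

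Thus $r_{10}+r_{20}$ replaces $(\log n/n)^{1/2}$ in (3), and $r_{21}$ replaces $a(h_2)$ in (4). Boundedness of $B_1$ and $B_2$ is exactly conditions (C3) and (D3) of Yan et al. When it holds, our conditions follow from theirs once a misprint is corrected (see Appendix A.1). Theorem 3.1 does not require it.

The next two statements recover Corollaries 3.2 and 3.3 of Yan et al. Let $\overline M_{Sq}=n^{-1}\sum_im_i^q$, $\overline M=\overline M_{S1}$ and $\overline M_{Hq}=(n^{-1}\sum_im_i^{-q})^{-1}$.

**Corollary 3.2.** *In the setting of Theorem 3.1, use the OBS scheme and let $B_1$ and $B_2$ be bounded. Then (3) and (4) hold with $a(h)^2$ and $b^2$ replaced by*
$$\Big(\frac1{\overline Mh}+\frac{\overline M_{S2}}{\overline M^2}\Big)\frac{\log n}n\qquad\text{and}\qquad\Big(\frac1{\overline M_{S2}h_2^2}+\frac{\overline M_{S3}}{\overline M_{S2}^2h_2}+\frac{\overline M_{S4}}{\overline M_{S2}^2}\Big)\frac{\log n}n .$$

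**Corollary 3.3.** *In the setting of Theorem 3.1, use the SUBJ scheme. Then (3) and (4) hold with $a(h)^2$ and $b^2$ replaced by*
$$\Big(\frac1{\overline M_{H1}h}+1\Big)\frac{\log n}n\qquad\text{and}\qquad\Big(\frac1{\overline M_{H2}h_2^2}+\frac1{\overline M_{H1}h_2}+1\Big)\frac{\log n}n .$$

## 4. Examples

The following examples explain why the published statement must be changed. They play no part in the proof of Theorem 3.1.

Take uniform observation times, bounded errors, any kernel satisfying (A), and $h_1=h_2=h=n^{-1/4}$. Let $X_i(t)\equiv\xi_i$, where $\xi$ has mean $0$ and variance $1$. Then $\mu\equiv0$, $\gamma\equiv1$, and $\lambda_1=1$ is simple with a constant eigenfunction. In the first two examples $\xi$ is uniform on $[-\sqrt3,\sqrt3]$.

*Example 1.* Let $m_i=\lceil n^{1/12}\rceil$ and $p_{1i}=1/n$. Let $p_{2i}=1/N$ for the first $N=\lceil n^{5/6}\rceil$ subjects, and zero for the others.

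*Example 2.* Let $m_i=2$ for odd $i$ and $m_i=n$ for even $i$. Use OBS weights for the mean and SUBJ weights for the covariance. Here $B_1$ and $B_2$ are bounded.

*Example 3.* Let $m_i=n$ and $p_{1i}=1/n$. Let $p_{2i}=1/N$ for the last $N=\lceil\log^2n\rceil$ subjects, and zero for the others. Choose $\xi$ with $E\xi^{26}<\infty$ and $E|\xi|^{27}=\infty$.

**Proposition 4.1.** *All three examples satisfy the hypotheses of Theorem 3.1 of Yan et al. (2019), whether or not the misprint in their condition (C2) is corrected. For $j=1$, the bound (3) fails in Example 1 and the bound (4) fails in Example 2. In Example 3, $\limsup_n\widehat\lambda_1=\infty$ almost surely.*

Examples 1 and 2 also satisfy (A)–(D), so both rates need to be changed. Example 3 shows that the factor $B_2$ cannot be deleted from (D).

## 5. Discussion

Compared with the proofs of Li and Hsing (2010) and Yan et al. (2019), the argument saves work in four places.

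1. All five rates in (2) come from Lemma A.1, so the mean, the covariance and their integrals need no separate probabilistic arguments.
2. Each subject's contribution is truncated once, as a whole, using an envelope that does not depend on $n$ or $m_i$. Dependence within a curve is handled by Minkowski's inequality and one binomial count.
3. The design matrix is compared with its exact expectation. This removes the determinant formulas and the expansion of $f$, and treats boundary points like interior points.
4. Two projections of the eigenvalue equation replace the spectral expansions.

As by-products, $f$ need not be smooth and $\lambda_j$ need not be simple. We do not treat zero eigenvalues, a growing index $j$, data-driven bandwidths, or the separate theorem of Yan et al. on the error variance.

## Appendix

### A.1 Regularity conditions

*Kernel function*

**(A)** $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$. It may jump at $\pm1$.

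*Time points and true functions*

**(B)** The density $f$ lies between two positive constants on $[0,1]$. The second-order derivatives of $\mu$ and $\gamma$ exist and are bounded.

*Conditions for mean estimation*

**(C)** $h_1\to0$ and $r_{11}\to0$. For some $\alpha_1>2$, we have $E\sup_t|X(t)|^{\alpha_1}+E|\varepsilon|^{\alpha_1}<\infty$ and
$$B_1(\log n/n)^{1-1/\alpha_1}=O(h_1r_{11}).$$

*Conditions for covariance estimation*

**(D)** $h_2\to0$ and $r_{22}\to0$. For some $\alpha_2>2$, we have $E\sup_t|X(t)|^{2\alpha_2}+E|\varepsilon|^{2\alpha_2}<\infty$ and
$$B_2(\log n/n)^{1-1/\alpha_2}=O(h_2^2r_{22}).$$

By (5), everything here except the two displays is among the hypotheses of Yan et al. The expressions displayed in their conditions (C2) and (D2) are the squares of
$$\frac{h_1a(h_1)}{(\log n/n)^{1-1/\alpha_1}}\qquad\text{and}\qquad\frac{h_2^2\,b}{(\log n/n)^{1-1/\alpha_2}}. \tag{A1}$$
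They require the second to tend to $\infty$. The limit of the first is printed as $0$. We read this as a misprint for $\infty$, in agreement with their (D2) and with condition (C5) of Li and Hsing (2010). With this reading and bounded $B_1,B_2$, their hypotheses imply (A)–(D). The assumption $\lambda_j>0$ is implicit in their proof, which divides by $\lambda_j$.

### A.2 Proof

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$. The $L^2$ and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Measures are completed, so the suprema below are measurable. Besides the strong law of large numbers, the proof of the theorem uses three classical inequalities.

* **Bernstein.** If the $V_i$ are independent, $|V_i|\le u$ and $\sum_iEV_i^2\le s^2$, then $P\{\sum_i(V_i-EV_i)>y\}\le\exp\{-y^2/(2s^2+2uy)\}$ for $y>0$.
* **Doob.** If $\zeta_1,\zeta_2,\dots\ge0$ are i.i.d. and $q>1$, then $E\sup_m(m^{-1}\sum_{j\le m}\zeta_j)^q\le\{q/(q-1)\}^qE\zeta_1^q$. This is the maximal inequality for the reverse martingale of averages.
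* **Weyl.** For compact self-adjoint $\Gamma$ and $\widehat\Gamma$, the difference $|\widehat\lambda_j-\lambda_j|$ is at most the operator norm of $\widehat\Gamma-\Gamma$.

For the two lemmas, fix $k\in\{1,2\}$. Assume (A) and (B), together with (C) if $k=1$ or (D) if $k=2$. Drop $k$ from the notation, writing $g,h,w_i,p_i,B,\alpha$ and $r_d=r_{kd}$. Put $e_{iJ}=Y_{iJ}-g(T_{iJ})$. Since the indices in $J$ are distinct, conditioning on all observation times gives
$$E(e_{iJ}\mid T)=0,\qquad E(e_{iJ}^2\mid T)\le C .$$

Let $0\le d\le k$. Consider a deterministic Borel function $F_t(x)$ of $t\in[0,1]^d$ and $x\in[0,1]^k$, which may depend on $n$. Call it *$d$-local* if
$$|F_t(x)|\le Ch^{-d}\,\mathbf 1\{|x_l-t_l|\le h\text{ for all }l\le d\} \tag{A2}$$
and, for every cube $Q\subset[0,1]^d$ of side $\delta\le h$,
$$\int\sup_{t,t'\in Q}|F_t(x)-F_{t'}(x)|\,dx\le C\delta h^{-3}. \tag{A3}$$
For $d=0$ this just means that $F$ is bounded uniformly in $n$.

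**Lemma A.1.** *Let $F$ be $d$-local, and take either $Z_{iJ}\equiv1$ or $Z_{iJ}\equiv e_{iJ}$. Put $U_i(t)=w_i\sum_JF_t(T_{iJ})Z_{iJ}$. Then*
$$\sup_{t\in[0,1]^d}\Big|\sum_{i=1}^n\{U_i(t)-EU_i(t)\}\Big|=O(r_d)\quad a.s.$$

**Proof.** Let $A=(n/\log n)^{1/\alpha}$ and $\tau=BA^{1-\alpha}=BA\log n/n$. The bandwidth condition says that $\tau=O(h^kr_k)$. For $h\le1/2$ we have $h^2\{1+1/(m_ih)\}\le1$, so $h^kr_k\le h^dr_d$ and
$$h^{-d}\tau\le Cr_d. \tag{A4}$$
Since $\tau\ge1/n$ and $r_k\to0$, we also have $h\ge1/n$. The Cauchy–Schwarz inequality gives $r_d\ge n^{-1/2}$.

*Reduction to finitely many sums.* Divide $[0,1]^d$ into $n^{4d}\le n^8$ cubes $Q$ of side $n^{-4}$, and put $V_i=V_i(Q)=\sup_{t\in Q}U_i(t)$. By (A3), $0\le EV_i-EU_i(t)\le Cp_i/n$ for $t\in Q$. Hence
$$\sup_t\sum_i\{U_i(t)-EU_i(t)\}\le\max_Q\sum_i(V_i-EV_i)+C/n .$$
As $-F$ is also $d$-local, it suffices to bound the maximum from above by $O(r_d)$. Subjects with $m_i<k$ contribute nothing and are omitted.

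*Second moments.* Let $N_i$ count the times $T_{ij}$, $j\le m_i$, within distance $h$ of one of the $d$ intervals whose product is $Q$. It is binomial with success probability at most $Ch$, so $E(N_i)_l\le(Cm_ih)^l$. By (A2), a tuple $J$ contributes to $V_i$ only if its first $d$ indices are among those counted. The proportion of such tuples is $(N_i)_d/(m_i)_d$. Minkowski's inequality, applied conditionally on the times, gives
$$EV_i^2\le Cp_i^2\,\frac{E\{(N_i)_d^2\}}{(m_ih)^{2d}}\le Cp_i^2\Big(1+\frac1{m_ih}\Big)^d .$$
The last step uses $N^2=(N)_2+N$ for $d=1$ and $(N)_2^2=(N)_4+4(N)_3+2(N)_2$ for $d=2$. Thus $\sum_iEV_i^2\le Cr_d^2/\log n$.

*Truncation.* The variables
$$W_i=\Big(1+\sup_t|X_i(t)|+\sup_{m\ge1}\frac1m\sum_{j\le m}|\varepsilon_{ij}|\Big)^k$$
are i.i.d. and do not depend on $n$. Doob's inequality gives $EW_i^\alpha<\infty$. The average of $|Z_{iJ}|$ over $J$ is at most $CW_i$, so $|V_i|\le Ch^{-d}BW_i/n$. By (A4),
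$$\max_Q\sum_i|V_i|\mathbf 1\{W_i>A\}\le Ch^{-d}BA^{1-\alpha}\,\frac1n\sum_iW_i^\alpha\le Cr_d\,\frac1n\sum_iW_i^\alpha .$$
This is $O(r_d)$ in expectation, and almost surely by the strong law.

The remaining parts $V_i'=V_i\mathbf 1\{W_i\le A\}$ are independent, and (A4) gives $|V_i'|\le Cr_d/\log n$. By Bernstein's inequality,
$$P\Big\{\max_Q\sum_i(V_i'-EV_i')>yr_d\Big\}\le n^{8}\,n^{-cy^2/(1+y)} .$$
For a large constant $y$ this is summable, and the Borel–Cantelli lemma completes the proof. ∎

To linearise the smoother, define
$$S(t)=\sum_iw_i\sum_J(\kappa_tz_tz_t^\top)(T_{iJ}),\qquad R(t)=\sum_iw_i\sum_J(\kappa_tz_t)(T_{iJ})\,e_{iJ},\qquad M(t)=ES(t),$$
$$\ell_t(x)=\kappa_t(x)[M(t)^{-1}z_t(x)]_0,\qquad L(t)=[M(t)^{-1}R(t)]_0=\sum_iw_i\sum_J\ell_t(T_{iJ})e_{iJ}.$$

**Lemma A.2.** *Almost surely, $M(t)$ and $S(t)$ are invertible for all $t$ once $n$ is large, and*
$$\|\widehat g-g-L\|_\infty=O(h^2+r_k^2). \tag{A5}$$
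*For $0\le d\le k$ and any fixed bounded Borel function $\chi$ on $[0,1]^{k-d}$,*
$$\sup_{t\in[0,1]^d}\Big|\int(\widehat g-g)(t,s)\chi(s)\,ds\Big|=O(h^2+r_k^2+r_d)\quad a.s. \tag{A6}$$
*There is no integral when $d=k$, and no supremum when $d=0$.*

**Proof.** The entries of $\kappa_tz_tz_t^\top$, which include those of $\kappa_tz_t$, are $k$-local. Indeed, (A2) is immediate. For (A3), the points $x$ with $|x_l-t_l|=h$ for some $l$ and some $t\in Q$ form a set of measure $O(\delta)$, on which the entries are $O(h^{-k})$. At every other $x$, the entries are Lipschitz in $t\in Q$ with constant $Ch^{-k-1}$. Lemma A.1 therefore gives, uniformly in $t$,
$$S-M=O(r_k),\qquad R=O(r_k)\quad a.s.$$

Extend $f$ by zero. For $\theta=(\theta_0,\theta_1)\in\mathbb R\times\mathbb R^k$,
$$\theta^\top M(t)\theta=\int(\theta_0+\theta_1^\top u)^2\prod_lK(u_l)f(t_l+hu_l)\,du .$$
When $h\le1/2$, the product $\prod_lf(t_l+hu_l)$ is bounded below on at least one of the $2^k$ orthants of $[-1,1]^k$. The density $\prod_lK(u_l)$ gives each orthant positive mass, and a nonzero affine function vanishes only on a null set. Hence the eigenvalues of $M(t)$ lie in $[c,C]$ for all $t$. Since $r_k\to0$, both $S$ and $S^{-1}$ are eventually bounded, uniformly in $t$.

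On the support of $\kappa_t$, the function $g$ differs by $O(h^2)$ from its affine Taylor polynomial at $t$. Least squares reproduces that polynomial exactly, so $\widehat g-g=[S^{-1}R]_0+O(h^2)$. Now (A5) follows from
$$S^{-1}R-M^{-1}R=S^{-1}(M-S)M^{-1}R=O(r_k^2).$$

Next, $\ell$ is $k$-local. It satisfies (A2) because $M^{-1}$ is bounded. By (A3) for $\kappa_tz_tz_t^\top$, the matrix $M$ varies by at most $C\delta h^{-3}$ on $Q$, and hence so does $M^{-1}$. Fix $t_0\in Q$ and write
$$\ell_t-\ell_{t_0}=\big[M(t)^{-1}(\kappa_tz_t-\kappa_{t_0}z_{t_0})+\{M(t)^{-1}-M(t_0)^{-1}\}\kappa_{t_0}z_{t_0}\big]_0 .$$
Since $\int|\kappa_{t_0}z_{t_0}|\le C$, this gives (A3) for $\ell$.

Finally, $F_t(x)=\int\ell_{(t,s)}(x)\chi(s)\,ds$ is $d$-local. Each integrated coordinate is confined to an interval of length $2h$, which gives (A2), and (A3) follows from Fubini's theorem. Lemma A.1 shows that $\sup_t|\int L(t,s)\chi(s)\,ds|=O(r_d)$ almost surely. With (A5), this proves (A6). ∎

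**Proof of Theorem 3.1.** Drop the index $j$. Let $\mathcal E$ be the eigenspace of $\Gamma$ for $\lambda>0$, and let $\Pi$ be the orthogonal projection onto it. The space $\mathcal E$ is finite-dimensional, and its elements $\psi=\Gamma\psi/\lambda$ satisfy $\|\psi\|_\infty\le C\|\psi\|$.

Put $\Delta=\widehat\Gamma-\Gamma$ and $\widetilde\mu=\widehat\mu-\mu$. By (1), the kernel of $\Delta$ is
$$(\widehat G-G)(s,t)-\mu(s)\widetilde\mu(t)-\widetilde\mu(s)\mu(t)-\widetilde\mu(s)\widetilde\mu(t).$$
Apply (A6) for $k=1,2$, taking for $\chi$ the members of a fixed basis of $\mathcal E$ and their tensor products. With suprema over $\psi\in\mathcal E$, $\|\psi\|\le1$, we obtain almost surely
$$\begin{aligned}
\eta_2&:=\|\widehat\gamma-\gamma\|_\infty=O(H+r_{11}+r_{22})=o(1),\\
\eta_1&:=\sup\|\Delta\psi\|_\infty=O(H+r_{11}+r_{21}+r_{22}^2),\\
\eta_0&:=\sup|\langle\psi,\Delta\psi\rangle|=O(H+r_{10}+r_{20}+r_{11}^2+r_{22}^2).
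\end{aligned}$$
Note that $\eta_1\le\eta_2$. The rest of the argument is deterministic.

By Weyl's inequality, $|\widehat\lambda-\lambda|\le\eta_2$. So $\widehat\lambda$ eventually stays a fixed distance from $0$ and from the spectrum of $\Gamma$ on $\mathcal E^\perp$. In particular, $\widehat\phi=\widehat\Gamma\widehat\phi/\widehat\lambda$ is bounded. Write $\widehat\phi=\psi+v$ with $\psi=\Pi\widehat\phi$. The equation $(\widehat\lambda-\Gamma)\widehat\phi=\Delta\widehat\phi$ splits into
$$(\widehat\lambda-\lambda)\psi=\Pi\Delta\widehat\phi,\qquad(\widehat\lambda-\Gamma)v=(I-\Pi)\Delta\widehat\phi. \tag{A7}$$

The second equation gives $\|v\|\le C\|\Delta\widehat\phi\|_\infty$. Now read it as $\widehat\lambda v=\Gamma v+(I-\Pi)\Delta\widehat\phi$. Both $\Gamma$ and $\Pi$ are bounded from the $L^2$ norm to the supremum norm, so
$$\|v\|_\infty\le C\|\Delta\widehat\phi\|_\infty\le C\eta_1+C\eta_2\|v\|_\infty .$$
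As $\eta_2\to0$, it follows that $\|v\|_\infty\le C\eta_1$ and $\|\psi\|\to1$. The nearest unit eigenfunction is $\phi=\psi/\|\psi\|$, and $1-\|\psi\|\le\|v\|$. Therefore
$$\|\widehat\phi-\phi\|_\infty\le\|v\|_\infty+\|v\|\,\|\phi\|_\infty\le C\eta_1,$$
which is (b).

Taking the inner product of the first equation in (A7) with $\psi$ gives
$$(\widehat\lambda-\lambda)\|\psi\|^2=\langle\psi,\Delta\psi\rangle+\langle\Delta\psi,v\rangle=\langle\psi,\Delta\psi\rangle+O(\eta_1^2). \tag{A8}$$
Thus $\widehat\lambda-\lambda=O(\eta_0+\eta_2^2)$, which is (a). Part (c) follows from (2), (5) and $\sum_ip_{ki}^2\le B_k/n$. ∎

**Proof of Corollaries 3.2 and 3.3.** Under SUBJ, $p_{1i}=p_{2i}=1/n$, so Theorem 3.1(c) and (5) give the result.

Under OBS, $n\le B_2\sum_i(m_i)_2$. Since $m^2\le2(m)_2+1$, this yields $\sum_im_i^2\le(2+B_2)\sum_i(m_i)_2$, and so $\nu_i\le C/(n\overline M_{S2})$. Using $\overline M_{S2}\ge\overline M^2$, we get
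$$p_{2i}\le\frac{Cm_i^2}{n\overline M^2}=Cnp_{1i}^2\le CB_1p_{1i}.$$
Theorem 3.1(c) gives (3) and (4). It remains to insert $\omega_i=1/(n\overline M)$ and the bound on $\nu_i$ into $a(h)$ and $b$. ∎

**Proof of Proposition 4.1.** In every example $B_1=O(1)$, and direct calculation gives the following orders.

| Example | $r_{11}^2$ | $r_{22}^2$ | $B_2$ |
|---|---|---|---|
| 1 | $n^{-5/6}\log n$ | $n^{-1/2}\log n$ | $n^{1/6}$ |
| 2 | $n^{-1}\log n$ | $n^{-1/2}\log n$ | $1$ |
| 3 | $n^{-1}\log n$ | $1/\log n$ | $n/\log^2n$ |

Both ratios in (A1) tend to $\infty$ when $\alpha_1=\alpha_2=13$, and the first tends to $0$ when $\alpha_1=5/2$. So the hypotheses of Yan et al. hold under either reading. With exponent $13$, condition (C) holds in all three examples and (D) holds in the first two. For Example 1 this uses $1/6-12/13<-3/4$. By (A6), $\|\widehat\mu\|_\infty^2=O(n^{-5/6}\log n)$ almost surely in each case. From now on, $k=2$.

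*Examples 1 and 2.* Put $\rho_n=n^{-1/2}\log n$, and choose signs so that $\phi_1\equiv1$. In Example 1, (A8) and (A5) give $\widehat\lambda_1-1=\iint L+O(\rho_n)$. So (3) would imply $\iint L=O(\rho_n)$.

In Example 2, Theorem 3.1(a) gives $\widehat\lambda_1-1=O(\rho_n)$, and
$$\Delta\phi_1=\widehat\lambda_1\widehat\phi_1-\phi_1-\widehat\Gamma(\widehat\phi_1-\phi_1).$$
So (4) would imply $\|\Delta\phi_1\|_\infty=O(\rho_n)$, and then $\int L(\tfrac12,s)\,ds=O(\rho_n)$ by (A5).

Each of these two integrals of $L$ is a sum of independent centred variables $U_i=\nu_i\sum_JF(T_{iJ})e_{iJ}$, where $F$ is the corresponding integral of $\ell$. As $f\equiv1$, the vector $\int\kappa_tz_t$ is the first column of $M(t)$. Hence $\int\ell_t=1$ and $\int F=1$, so $c_i=\nu_i\sum_JF(T_{iJ})$ has mean $p_{2i}$. Since $E(U_i\mid T,\xi_i)=c_i(\xi_i^2-1)$, the Cauchy–Schwarz inequality gives, when $p_{2i}>0$,
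$$\operatorname{var}U_i\ge\operatorname{var}(\xi^2)\,Ec_i^2\ge\operatorname{var}(\xi^2)\,\frac{p_{2i}^2}{P(c_i\ne0)} .$$

In Example 1 the summands are bounded by $C/N$, and the total variance is at least $c/N$. In Example 2 they are bounded by $C/(nh)$. There $P(c_i\neq0)\le4h$ for odd $i$, so the total variance is at least $c/(nh)$. In both cases Lindeberg's theorem shows that the standardised sum is asymptotically standard normal. The standard deviations are at least $cn^{-5/12}$ and $cn^{-3/8}$, respectively. Neither sum is therefore $O(\rho_n)$, even in probability.

*Example 3.* Put $S_i(t)=(n)_2^{-1}\sum_J(\kappa_tz_tz_t^\top)(T_{iJ})$, so that $S=N^{-1}\sum_{i>n-N}S_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $T_{i1},\dots,T_{in}$ is farther than $y$ from the uniform one in supremum norm with probability at most $2e^{-2ny^2}$. Almost surely, these distances are thus $O((\log n/n)^{1/2})$ uniformly in $i\le n$.

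Up to an error $O(1/(nh^2))$, each entry of $S_i$ is a product of two empirical averages of functions with total variation $O(1/h)$ and bounded integral. Integration by parts gives $S_i=M+o(1)$ uniformly in $i$ and $t$, and hence $S^{-1}S_i=I+o(1)$. The errors are bounded, so $Y_{iJ}=\xi_i^2+O(1+|\xi_i|)$. Consequently, uniformly in $t$,
$$\widehat G(t)=\frac1N\sum_{i>n-N}\big\{(1+o(1))\xi_i^2+O(1+|\xi_i|)\big\}\ge\frac{\xi_n^2}{2N}-C .$$
It follows that $\widehat\lambda_1\ge\iint\widehat\gamma\ge\xi_n^2/(2N)-C$. Since $E|\xi|^{27}=\infty$, the second Borel–Cantelli lemma shows that $|\xi_n|>n^{1/27}$ infinitely often. As $N=\lceil\log^2n\rceil$, we conclude that $\limsup_n\widehat\lambda_1=\infty$ almost surely. ∎
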